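# Bregman Divergences and Metrics: Rigidity and a Fourth-Order Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Acharyya, Banerjee and Boley obtained metrics from two families of symmetrized Bregman divergences by embedding them in Hilbert space. We strengthen their results for both families. For the first family, which has parameters $\alpha,\beta$, we show that the condition $\alpha\beta\ge1$ is necessary for *every* non-quadratic generator. Below this threshold, we find the largest power of the divergence that is always a metric. For the Jensen-Bregman family, we show that a pointwise inequality among the second, third and fourth derivatives of the generator implies the triangle inequality in every dimension. Consequently, every jointly convex Jensen-Bregman divergence is the square of a metric. The criterion recovers the LogDet and quantum Jensen-Shannon metrics, and extends the latter to arbitrary von Neumann algebras.

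## 1 Introduction

Bregman divergences let one fit the distortion measure to the data by choosing a convex function $\phi$. Many algorithms for search and clustering, however, need a triangle inequality. Acharyya, Banerjee and Boley [1] studied two symmetrizations whose square roots can satisfy it. Their tool was Hilbert space embedding, which constrains all finite sets of points. In this paper we work with three points at a time, and this gives stronger results for both families.

The Generalized Symmetrized Bregman (GSB) divergence adds two quadratic terms, with weights $\alpha$ and $\beta$, to the symmetrized divergence. By [1, Theorem 3], its square root is a metric if $\alpha\beta\ge1$, and there exists a $\phi$ for which this condition is necessary. Tsuchida and Nielsen [18] recently extended the sufficiency to Hilbert spaces. We settle the question for each individual $\phi$: the square root is a metric if and only if $\alpha\beta\ge1$ or $\phi$ is quadratic. For $0<\alpha\beta\le1$, we show that the largest exponent giving a metric for all $\phi$ is
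$$1/\log_2\!\big(2+2/\sqrt{\alpha\beta}\big).$$
Both results have versions for matrix weights.

For the Jensen-Bregman (JB) divergence, it is shown in [1] that the square root is a metric when $\phi((x+y)/2)$ is a conditionally positive definite (CPD) kernel. The converse stated in [1, Lemma 2] is valid only for metrics that embed in Hilbert space. Indeed, Sra [16] showed that $-\log\det$ generates a metric with no such embedding. Virosztek [20], Sra [17] and Zhang [21] obtained further metrics, including the quantum Jensen-Shannon metric, by writing trace functions as mixtures of shifted log-determinants. In one variable, Chen, Chen and Rao [6] showed that the metric property is equivalent to log-convexity of $\phi''$. Sra [17, Problem 7.1] asked for necessary and sufficient conditions in general.

We give a differential criterion for arbitrary multivariate generators. If
$$\nabla^4\phi[h,h,v,v]\ \ge\ \tfrac32\,\big\|\nabla^3\phi[h,v,\cdot]\big\|^2_{(\nabla^2\phi)^{-1}}\qquad\text{for all }h,v \tag{1.1}$$
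at every point, then the JB divergence is the square of a metric. The same inequality with $v=h$ and constant $1$ is necessary. We do not close the gap between these two conditions. The sufficient one, however, covers $-\log\det$ and all smooth generators with a jointly convex divergence. It also covers generators outside the closed cone spanned by the CPD, univariate and log-determinant examples.

Section 2 collects the tools we need. Sections 3 and 4 treat the GSB and JB divergences, respectively. Section 5 records a consequence for clustering, and Section 6 concludes.

## 2 Background

We recall some facts about convex functions, three-point metric spaces and divided differences. For a symmetric matrix $H$ we write $H[a,b]=a^THb$, $H[a]=H[a,a]$ and, when $H$ is positive definite, $\|a\|_H^2=H[a]$.

**2.1 Bregman Divergence.** A closed proper convex function $\phi$ on $\mathbb R^d$ is of *Legendre type* if $\Theta=\operatorname{int}\operatorname{dom}\phi$ is non-empty, $\phi$ is differentiable and strictly convex on $\Theta$, and $\|\nabla\phi\|\to\infty$ at the boundary of $\Theta$. Put $t_x=\nabla\phi(x)$ and $d_\phi(x,y)=\phi(x)-\phi(y)-\langle x-y,t_y\rangle$. For $x\ne y$,
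$$d_\phi(x,y)+d_\phi(y,x)=\langle x-y,\,t_x-t_y\rangle>0. \tag{2.1}$$
We call $\phi$ *quadratic* if $\nabla\phi$ is affine on $\Theta$. By the theorems of Alexandrov and Mignot, $\nabla\phi$ is always differentiable at almost every point of $\Theta$ [14, Theorems 12.65 and 13.51].

**2.2 Metrics and Conditionally Positive Definite Kernels.** A symmetric kernel $C$ is CPD if $\sum_{i,j}c_ic_jC(x_i,x_j)\ge0$ for all finite families with $\sum_ic_i=0$. The triangle inequality corresponds to families of three points, in the following classical form.

**Lemma 1** *Let $D\ge0$ be symmetric and vanish on the diagonal, and put $\Gamma_z(x,y)=D(x,z)+D(y,z)-D(x,y)$. Then $\sqrt D$ satisfies the triangle inequality iff, for all $x,y,z$,*
$$\begin{pmatrix}\Gamma_z(x,x)&\Gamma_z(x,y)\\ \Gamma_z(x,y)&\Gamma_z(y,y)\end{pmatrix}\succeq0. \tag{2.2}$$

*Proof.* The diagonal entries are $2D(x,z)$ and $2D(y,z)$. The determinant is nonnegative iff $D(x,y)$ lies between the two numbers $(\sqrt{D(x,z)}\pm\sqrt{D(y,z)})^2$. ∎

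**2.3 Divided Differences.** For $g\in C^3[-1,1]$, a third divided difference $[\lambda_0,\lambda_1,\lambda_2,\lambda_3]g$, with repeated nodes allowed, equals $g'''(\xi)/6$ for some $\xi$. In particular, it is nonnegative when $g'''\ge0$. We need three instances. For $0<\theta<1$ and $\sigma=1-\theta^2$,
$$\sigma^2[-\theta,\theta,1,1]g=\sigma g'(1)-2g(1)+\frac{(1+\theta)^2g(\theta)-(1-\theta)^2g(-\theta)}{2\theta}, \tag{2.3}$$
$$\sigma^2[-1,-1,-\theta,\theta]g=\sigma g'(-1)+2g(-1)+\frac{(1-\theta)^2g(\theta)-(1+\theta)^2g(-\theta)}{2\theta}, \tag{2.4}$$
$$\sigma[-1,-\theta,\theta,1]g=\frac{g(1)-g(-1)}2-\frac{g(\theta)-g(-\theta)}{2\theta}. \tag{2.5}$$

## 3 Symmetrized Bregman Divergences and Metrics

Let $\phi$ be of Legendre type and let $A,B$ be positive semidefinite matrices. The GSB divergence is
$$D_\phi(x,y)=\langle x-y,t_x-t_y\rangle+\tfrac12A[x-y]+\tfrac12B[t_x-t_y].$$
The scalar version $d^{gsb}_\phi$ has $A=\alpha I$ and $B=\beta I$. The eigenvalues of $AB$ are real and nonnegative, and we denote the extreme ones by $\lambda_{\min}$ and $\lambda_{\max}$.

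Following an idea that goes back to Minty [11], we regard the graph of $\nabla\phi$ as a subset of a space with a possibly indefinite form. For $\xi=(a,b)\in\mathbb R^{2d}$ let
$$q(\xi)=\langle a,b\rangle+\tfrac12A[a]+\tfrac12B[b],$$
and let $q(\xi,\eta)$ be the associated symmetric bilinear form. With $p_x=(x,t_x)$,
$$D_\phi(x,y)=q(p_x-p_y),\qquad \Gamma_z(x,y)=2q(p_x-p_z,\,p_y-p_z). \tag{3.1}$$

Our examples come from one construction. Given an eigenvalue $\lambda>0$ of $AB$, choose $\ell$ with $AB\ell=\lambda\ell$ and $B[\ell]=1$, and put $m=B\ell$. Then $\langle\ell,m\rangle=1$, $Am=\lambda\ell$ and $A[m]=\lambda$. Let $P$ be the orthogonal projection onto $m^\perp$, and set
$$\phi_f(x)=\tfrac12\|Px\|^2+f(\langle\ell,x\rangle). \tag{3.2}$$
The Hessian $P+f''\ell\ell^T$ is positive definite wherever $f''>0$. Thus $\phi_f$ is of Legendre type for $f=\cosh$ and for $f(r)=r\log r-r$.

Our first result shows that below the threshold only Mahalanobis distances survive.

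**Theorem 1** *If $\lambda_{\max}<1$, then for every $\phi$ of Legendre type, $\sqrt{D_\phi}$ is a metric iff $\phi$ is quadratic. If $\lambda_{\max}\ge1$, then $\sqrt{D_\phi}$ is a metric for some non-quadratic $\phi$.*

*Proof.* Let $\lambda_{\max}<1$. For $0\le s\le1$ consider
$$M_s=\begin{pmatrix}sA&I\\ I&B\end{pmatrix}.$$
A null vector $(a,b)$ satisfies $a=-Bb$ and $b=sABb$, so it is zero. Hence all the $M_s$ are nonsingular and have the same signature. The form of $M_0$ vanishes on $\mathbb R^d\times\{0\}$, so that signature is $(d,d)$. Since $2q$ has matrix $M_1$, *every subspace on which $q\ge0$ has dimension at most $d$.*

Suppose that $\sqrt{D_\phi}$ is a metric. Choose $z\in\Theta$ at which $\nabla\phi$ has a derivative $J$, and let $T=\{(a,Ja):a\in\mathbb R^d\}$. Fix $x\in\Theta$ and put $\xi=p_x-p_z$. For $y=z+\varepsilon a$ we have $(p_y-p_z)/\varepsilon\to\tau=(a,Ja)$ as $\varepsilon\to0$. By Lemma 1 and (3.1),
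$$q(\xi)\ge0,\qquad q(\tau)\ge0,\qquad q(\xi,\tau)^2\le q(\xi)\,q(\tau)\qquad(\tau\in T).$$
Therefore $q\ge0$ on $T+\mathbb R\xi$. As $\dim T=d$, this forces $\xi\in T$, that is, $t_x=t_z+J(x-z)$. Since $x$ was arbitrary, $\phi$ is quadratic. Conversely, if $\phi$ is quadratic, then $D_\phi$ is a positive definite quadratic form in $x-y$.

Now let $\lambda=\lambda_{\max}\ge1$ and take (3.2) with $f=\cosh$. All the points $p_x$ lie in the subspace $V=\{(a,Pa+s\ell):a\in\mathbb R^d,\ s\in\mathbb R\}$. Since $B[Pa,\ell]=\langle Pa,m\rangle=0$, we have $B[Pa+s\ell]\ge s^2$. Also,
$$\langle a,\ell\rangle^2=A[a,m]^2/\lambda^2\le A[a]/\lambda\le A[a].$$
So on $V$ we have $q\ge s\langle a,\ell\rangle+\frac12\langle a,\ell\rangle^2+\frac12s^2\ge0$. Hence $\sqrt q$ is a seminorm on $V$, and $\sqrt{D_\phi}$ is a metric by (2.1). ∎

The necessity argument is local. When $\lambda_{\max}<1$, the triangle inequality fails inside every open set on which $\nabla\phi$ is not affine. Combining Theorem 1 with the sufficiency proved in [1] gives a complete answer for scalar weights.

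**Corollary 1** *For every $\phi$ of Legendre type and all $\alpha,\beta\ge0$, $\sqrt{d^{gsb}_\phi}$ is a metric iff $\alpha\beta\ge1$ or $\phi$ is quadratic.*

A smaller power of the divergence may still be a metric, and the best power can be found exactly.

**Theorem 2** *Let $A,B$ be positive definite and put $k=\min\{1,\sqrt{\lambda_{\min}}\}$. For every $\phi$ of Legendre type,*
$$D_\phi(x,y)\le D_\phi(x,z)+D_\phi(z,y)+\frac2k\sqrt{D_\phi(x,z)\,D_\phi(z,y)}. \tag{3.3}$$
*For $\gamma>0$, $D_\phi^\gamma$ is a metric for all such $\phi$ iff $\gamma\le\gamma^*=1/\log_2(2+2/k)$.*

*Proof.* For $\xi=(a,b)$ put $E(\xi)=(A[a]+B[b])/(2k)$. Since $\|A^{-1/2}B^{-1/2}\|=\lambda_{\min}^{-1/2}\le1/k$, we have $|\langle a,b\rangle|\le E$. Now $q=\langle a,b\rangle+kE$, and we define $\tilde q=k\langle a,b\rangle+E$. The two quadratic forms
$$q_\pm=\tfrac12(\tilde q\pm q)=\tfrac12(1\pm k)\big(E\pm\langle a,b\rangle\big)$$
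are nonnegative. Two applications of the Cauchy-Schwarz inequality give
$$|q(\xi,\eta)|\le\sqrt{q_+(\xi)q_+(\eta)}+\sqrt{q_-(\xi)q_-(\eta)}\le\sqrt{\tilde q(\xi)\,\tilde q(\eta)}.$$
When $\langle a,b\rangle\ge0$ we have $\tilde q\le q/k$. By (2.1) this applies to $\xi=p_x-p_z$ and $\eta=p_z-p_y$. Expanding $q(\xi+\eta)$ proves (3.3).

Put $p=1/\gamma^*\ge2$, so that $2/k=2^p-2$. We use the known inequality (see [10])
$$s^p+t^p+(2^p-2)(st)^{p/2}\le(s+t)^p\qquad(s,t\ge0). \tag{3.4}$$
To verify it, we may assume $s=e^u$ and $t=e^{-u}$ with $u\ge0$. Equality holds at $u=0$, so it suffices that $(s+t)^p-s^p-t^p$ be nondecreasing in $u$. This says that $(s+t)^{p-1}(s-t)\ge s^p-t^p$ for $s\ge t>0$. After rescaling to $s+t=1$ and dividing by $st$, it becomes
$$\frac{1-s^{p-1}}{1-s}\ge\frac{1-t^{p-1}}{1-t},$$
which holds because $r\mapsto r^{p-1}$ is convex.

Take $s=D_\phi(x,z)^{\gamma^*}$ and $t=D_\phi(z,y)^{\gamma^*}$. Then (3.3) and (3.4) show that $D_\phi^{\gamma^*}$ is a metric, and hence so is every smaller positive power.

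For sharpness, first let $k=1$. A quadratic $\phi$ and three equally spaced collinear points force $4^\gamma\le2$. If $k<1$, take (3.2) with $\lambda=k^2$ and $f(r)=r\log r-r$. For $r,r'>0$,
$$D_\phi(rm,r'm)=(r-r')\log\frac r{r'}+\frac{k^2}2(r-r')^2+\frac12\log^2\frac r{r'}.$$
Let $x=e^{-R}m$, $z=m$ and $y=(R/k)m$. As $R\to\infty$, both $D_\phi(x,z)/R^2$ and $D_\phi(z,y)/R^2$ tend to $1/2$, while $D_\phi(x,y)/R^2\to1+1/k$. The triangle inequality therefore forces $(2+2/k)^\gamma\le2$. ∎

**Example 1** For $\alpha=\beta=1/3$, the cube root of $d^{gsb}_\phi$ is a metric for every $\phi$, and no larger power has this property. The square root is a metric only for quadratic $\phi$.

## 4 Jensen Bregman Divergences and Metrics

We turn to the second symmetrization,
$$\Delta_\phi(x,y)=\tfrac12\phi(x)+\tfrac12\phi(y)-\phi\Big(\frac{x+y}2\Big).$$
Here $\Theta\subseteq\mathbb R^d$ may be any open convex set, and $\phi$ need not be of Legendre type. Our condition on $\phi\in C^4(\Theta)$ is that, for all $x\in\Theta$ and $h,v,w\in\mathbb R^d$,
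$$\nabla^4\phi(x)[h,h,v,v]+6\nabla^3\phi(x)[h,v,w]+6\nabla^2\phi(x)[w,w]\ge0. \tag{4.1}$$
Taking $v=0$ shows that $\phi$ is convex. When $\nabla^2\phi$ is positive definite, minimizing over $w$ turns (4.1) into (1.1). The condition is preserved by nonnegative combinations and by affine substitutions.

For $d=1$, (4.1) is the Dobsch-Donoghue condition for $\phi'$ to be matrix monotone of order two [8]. Heinävaara [9] characterized such functions by the third divided differences of their products with squares of affine functions. We borrow this device to prove an inequality for the Hessian along a line.

**Lemma 2** *Let $H$ be a $C^2$ function from $[-1,1]$ to the symmetric matrices, with $H''[v,v]+6H'[v,w]+6H[w,w]\ge0$ everywhere for all $v,w$. Then for all vectors $a,b$ and $0<\theta\le1$,*
$$\int_{-\theta}^{\theta}H(\lambda)[a,b]\,d\lambda\ \le\ \theta\big(H(1)[a]+H(-1)[b]\big). \tag{4.2}$$

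*Proof.* By continuity we may assume $\theta<1$. Let $G(\lambda)=\int_0^\lambda H$. If $v(\lambda)$ is affine with derivative $w$, then
$$\frac{d^3}{d\lambda^3}\,G(\lambda)[v(\lambda)]=H''[v,v]+6H'[v,w]+6H[w,w]\ge0.$$
So the three functions
$$g_1=G[a],\qquad g_2=G[b],\qquad g_3(\lambda)=G(\lambda)\big[(1+\lambda)a+(1-\lambda)b\big]$$
have nonnegative third divided differences. Observe that
$$g_3=(1+\lambda)^2g_1+(1-\lambda)^2g_2+2(1-\lambda^2)\,G[a,b].$$
Add (2.3) for $g_1$, (2.4) for $g_2$ and (2.5) for $g_3$. Since $g_3(1)=4g_1(1)$ and $g_3(-1)=4g_2(-1)$, the values at $\pm1$ cancel. The terms $g_1(\pm\theta)$ and $g_2(\pm\theta)$ cancel as well. What remains is
$$\sigma H(1)[a]+\sigma H(-1)[b]-\frac\sigma\theta\big(G(\theta)-G(-\theta)\big)[a,b]\ge0,$$
which is (4.2). ∎

The main result of this section follows by slicing a triangle into segments parallel to one side and applying Lemma 2 on each.

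**Theorem 3** *If $\phi\in C^4(\Theta)$ satisfies (4.1), then $\sqrt{\Delta_\phi}$ satisfies the triangle inequality on $\Theta$. If $\phi$ is also strictly convex, then $\sqrt{\Delta_\phi}$ is a metric.*

*Proof.* Fix $x,y,z\in\Theta$, and put $u=(x-z)/2$ and $u'=(y-z)/2$. For $D=\Delta_\phi$,
$$\begin{aligned}\Gamma_z(x,y)&=\phi(z+u+u')-\phi(z+u)-\phi(z+u')+\phi(z)\\&=\int_0^1\!\!\int_0^1\nabla^2\phi(z+su+tu')[u,u']\,ds\,dt.\end{aligned} \tag{4.3}$$
For $0<r<2$ and $|\lambda|\le1$ define
$$H_r(\lambda)=\nabla^2\phi\Big(z+\frac{r(1+\lambda)}2\,u+\frac{r(1-\lambda)}2\,u'\Big),\qquad\theta_r=\min\Big\{1,\frac{2-r}r\Big\}.$$
The argument of $\nabla^2\phi$ lies in the convex hull of $x,y,z$. By (4.1) with $h=r(u-u')/2$, each $H_r$ satisfies the hypothesis of Lemma 2.

Substitute $s=r(1+\lambda)/2$ and $t=r(1-\lambda)/2$ in (4.3). The Jacobian is $r/2$, and the unit square becomes the region $|\lambda|\le\theta_r$. Hence
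$$2\Gamma_z(x,y)=\int_0^2r\int_{-\theta_r}^{\theta_r}H_r(\lambda)[u,u']\,d\lambda\,dr.$$
In the diagonal entries the integrand depends only on $s+t=r$, so the same substitution gives
$$\Gamma_z(x,x)=\int_0^2r\theta_r\,H_r(1)[u]\,dr,\qquad\Gamma_z(y,y)=\int_0^2r\theta_r\,H_r(-1)[u']\,dr.$$
Given $c,c'\in\mathbb R$, apply (4.2) to $H_r$ with $\theta=\theta_r$, $a=cu$ and $b=-c'u'$. Multiplying by $r$ and integrating, we obtain
$$-2cc'\,\Gamma_z(x,y)\le c^2\,\Gamma_z(x,x)+c'^2\,\Gamma_z(y,y).$$
This is (2.2), so Lemma 1 applies. Strict convexity gives $\Delta_\phi(x,y)>0$ for $x\ne y$. ∎

An inequality of the same shape is necessary.

**Lemma 3** *If $\phi\in C^4(\Theta)$ is convex and $\sqrt{\Delta_\phi}$ satisfies the triangle inequality, then at every point and for all $h,w$,*
$$\nabla^4\phi[h,h,h,h]+2\nabla^3\phi[h,h,w]+\nabla^2\phi[w,w]\ge0.$$
*For $\nabla^2\phi\succ0$, this is (1.1) with $v=h$ and constant $1$.*

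*Proof.* Write $\delta_u\phi=\phi(\cdot+u)-\phi$. By (4.3), the entries of (2.2) sum to $(\delta_u+\delta_{u'})^2\phi(z)$, which is therefore nonnegative. Take $u,u'=\pm\varepsilon h+\varepsilon^2w/2$. On polynomials of degree at most four, $\delta_u+\delta_{u'}=\varepsilon^2(\partial_h^2+\partial_w)+O(\varepsilon^4)$. Replacing $\phi$ by its fourth-order Taylor polynomial at $z$ changes the sum by $o(\varepsilon^4)$. Dividing by $\varepsilon^4$ and letting $\varepsilon\to0$ gives $(\partial_h^2+\partial_w)^2\phi(z)\ge0$. ∎

For $d=1$ this is the condition of Chen, Chen and Rao [6]. Condition (4.1) itself is not necessary, as the CPD generator $e^x$ shows. Since (2.2) is linear in $\phi$, generators satisfying (4.1) may be added freely to CPD generators.

**Example 2** Let $\phi=-\log\det$ on positive definite real or complex matrices. By congruence invariance it suffices to check (4.1) at the identity. For Hermitian directions $U,V,W$, its left side there is
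$$4\operatorname{tr}U^2V^2+2\operatorname{tr}UVUV-6\operatorname{tr}(UV+VU)W+6\operatorname{tr}W^2,$$
which equals
$$6\big\|W-\tfrac12(UV+VU)\big\|_F^2+\tfrac12\|UV-VU\|_F^2\ \ge\ 0.$$
Thus Theorem 3 contains Sra's theorem [16]. It also covers the mixtures of $-\log\det(X+tI)$ and $\operatorname{tr}X^2$ used for matrices in [17, 20, 21].

Next we derive a criterion that involves neither derivatives nor finite dimension. The link between joint convexity and the Hessian used in its proof is known [4, 5, 19].

**Theorem 4** *Let $C$ be a convex subset of a real vector space, and let $\phi:C\to\mathbb R$ be convex and continuous on each line segment. If $\Delta_\phi$ is convex on $C\times C$, then $\sqrt{\Delta_\phi}$ satisfies the triangle inequality. In particular, if $\phi$ is of Legendre type and $d_\phi$ is jointly convex, then $\sqrt{\Delta_\phi}$ is a metric on $\Theta$.*

*Proof.* Fix $x,y,z\in C$, not all equal. The relative interior $U$ of their convex hull is an open convex set of dimension one or two, and $\phi$ is continuous on $U$. Convolve $\phi|_U$ with a smooth probability density supported in the $\varepsilon$-ball. This gives a smooth convex function $\psi$ on the convex set of points of $U$ at distance more than $\varepsilon$ from its boundary.

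The function $\Delta_\psi$ is an average of translates of $\Delta_\phi$, so it is jointly convex. Hence
$$(p,v)\ \mapsto\ \nabla^2\psi(p)[v]=\lim_{s\to0}\,2s^{-2}\Delta_\psi(p-sv,\,p+sv)$$
is convex. Its second derivative in the direction $(h,\frac32w)$ is
$$\nabla^4\psi[h,h,v,v]+6\nabla^3\psi[h,v,w]+\tfrac92\nabla^2\psi[w,w]\ge0.$$
Since $\nabla^2\psi\succeq0$, this implies (4.1). Applying Theorem 3 and letting $\varepsilon\to0$, we obtain the triangle inequality for $\sqrt{\Delta_\phi}$ on $U$.

Now shrink $x,y,z$ towards their centroid by a factor $\rho<1$, and let $\rho\to1$. The three points and their three midpoints move along line segments, so the inequality passes to the limit.

The last assertion follows from $\Delta_\phi(x,y)=\frac12d_\phi(x,\frac{x+y}2)+\frac12d_\phi(y,\frac{x+y}2)$. ∎

The quantum Jensen-Shannon divergence is known to be the square of a metric for matrices [17, 20] and for algebras with a faithful tracial state [21]. Theorem 4 removes the need for a trace. We use the following standard properties of Araki's relative entropy $S$ on normal states [13, Chapter 5]:

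- It is jointly convex and lower semicontinuous.
- It is nonnegative and vanishes exactly when the two states agree.
- $S(\rho\|\omega)\le\log c$ whenever $\rho\le c\,\omega$.
- With $\mu=(\rho+\rho')/2$, Donald's identity [7] holds:
$$S(\rho\|\omega)+S(\rho'\|\omega)=2S(\mu\|\omega)+S(\rho\|\mu)+S(\rho'\|\mu).$$

**Corollary 2** *On the normal states of any von Neumann algebra, $\mathrm{JS}(\rho,\rho')=\frac12S(\rho\|\mu)+\frac12S(\rho'\|\mu)$ is the square of a metric.*

*Proof.* Given three states, let $\omega$ be their average and $C$ their convex hull. Every $\rho\in C$ satisfies $\rho\le3\omega$, so $\phi=S(\cdot\|\omega)$ is finite on $C$. It is convex and lower semicontinuous, hence continuous on segments. Donald's identity gives $\Delta_\phi=\mathrm{JS}$ on $C$, and $\mathrm{JS}$ is jointly convex. Theorem 4 gives the triangle inequality, and the other axioms are immediate. ∎

Finally, we show that Theorem 3 cannot be obtained by adding the earlier examples together. Call a convex function *basic* if it has one of the following forms:

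1. a function $\psi$ for which $\psi((x+y)/2)$ is CPD;
2. $f(\langle\ell,x\rangle)$ with $f''$ log-convex;
3. $-\log\det L(x)$ with $L$ an affine map into the positive definite matrices.

**Lemma 4** *On the open unit ball of $\mathbb R^{272}$ there is a strictly convex polynomial that satisfies (4.1) but is not a locally uniform limit of nonnegative combinations of basic functions.*

*Proof.* Saunderson [15], making a result of Blekherman explicit, found a convex quartic form $p$ in $272$ variables that is not a sum of squares. The quartic sums of squares form a closed convex cone. So $p_\varepsilon=p+\varepsilon\|x\|^4$ is not a sum of squares for some $\varepsilon>0$. Let $\phi=p_\varepsilon+c\|x\|^2$. On the ball, for some $M$ independent of $c$,
$$\nabla^4\phi[h,h,v,v]=2\nabla^2p_\varepsilon(h)[v]\ge8\varepsilon\|h\|^2\|v\|^2,\quad|\nabla^3\phi[h,v,w]|\le M\|h\|\|v\|\|w\|,\quad\nabla^2\phi\succeq2cI.$$
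Thus (4.1) holds for large $c$.

Fix a smooth probability density $\chi$ supported near the origin, and put $Q_\psi(h)=\nabla^4(\psi*\chi)(0)[h,h,h,h]$. We claim that $Q_\psi$ is a sum of squares for every basic $\psi$.

In case 1, $\psi*\chi$ is again of that form near the origin. For a quadratic form $R$, the operator $R(\partial)$ is a limit of difference operators whose coefficients sum to zero. Hence $R\mapsto R(\partial)^2(\psi*\chi)(0)$ is a positive semidefinite quadratic form in $R$. Evaluating it at $R=\langle h,\cdot\rangle^2$ writes $Q_\psi$ as a sum of squares.

In case 2, $f''$ is convex, so $Q_\psi$ is a nonnegative multiple of $\langle\ell,h\rangle^4$. In case 3, $\nabla^4\psi(x)[h,h,h,h]=6\|U^2\|_F^2$ for a Hermitian matrix $U$ depending linearly on $h$, and $Q_\psi$ is an average of such forms. This proves the claim.

The claim extends to nonnegative combinations and locally uniform limits. But $Q_\phi=24p_\varepsilon$ is not a sum of squares. ∎

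## 5 Clustering Algorithms

The clustering guarantees in [1] rely on an embedding in Hilbert space. A routine adaptation of the kmeans++ analysis of Arthur and Vassilvitskii [2] avoids it; similar adaptations appear in [12]. The cost of $K$ centers is $J=\sum_i\min_hD(x_i,\mu_h)$, as in Bregman clustering [3], and $J^*$ denotes its infimum. The seeding picks the first center uniformly from the data. Each later center is a data point $x$ drawn with probability proportional to $w(x)$, its divergence from the nearest center chosen so far.

**Lemma 5** *If $D\ge0$ is symmetric, vanishes on the diagonal, and satisfies $D(x,y)\le\tau(D(x,z)+D(z,y))$ with $\tau\ge1$, then $E[J]\le4\tau^2(\log K+2)J^*$.*

*Proof.* Fix any solution, and let $X$ be one of its clusters, with $n$ points and cost $J_X$. A uniformly chosen center in $X$ gives $X$ the expected cost
$$\frac1n\sum_{x,x'\in X}D(x,x')\le2\tau J_X.$$
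Next, put $W=\sum_{x\in X}w(x)$. Then $w(x)\le\frac\tau n\big(W+\sum_{x'\in X}D(x,x')\big)$. So a center drawn from $X$ with weights $w$ gives $X$ the expected cost
$$\sum_{x\in X}\frac{w(x)}W\sum_{x'\in X}\min\{w(x'),D(x,x')\}\le\frac{2\tau}n\sum_{x,x'\in X}D(x,x')\le4\tau^2J_X.$$
The induction in [2, Section 3] uses the geometry only through these two bounds. It applies with $4\tau^2$ in place of $8$. ∎

We may take $\tau=2$ for the divergences of Theorems 3 and 4. By (3.3), we may take $\tau=1+1/k$ for every GSB divergence with positive definite weights.

## 6 Conclusion

For GSB divergences with scalar weights, we determined exactly which generators give a metric. For positive definite weights, we found the best exponent valid for all generators. For JB divergences, a pointwise fourth-order inequality implies the triangle inequality in every dimension, and so does joint convexity. Two questions remain. We have not classified the individual GSB generators when $\lambda_{\min}<1\le\lambda_{\max}$, and we do not know the least constant that can replace $3/2$ in (1.1) when $d\ge2$.
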